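\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tabularx,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Min-Max Proof of a Uniform Gap Criterion in Isogeometric Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\tableofcontents

\begin{table}[ht]
\caption{Main notations}
\begin{tabularx}{\textwidth}{>{\centering\arraybackslash}p{0.15\textwidth}X}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$p$, $h$, $N$ & spline degree, step $h=1/n$, and dimension $N=n+p-2$\\
$\|\cdot\|$, $(\cdot,\cdot)$ & norm and inner product of $L^2(0,1)$\\
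$\mathbf{C}_{[0,1]}$ & class of convex or concave reparametrizations; see \eqref{eq:class}\\
$V_n$, $\lambda_{k,h}$ & Galerkin space and its eigenvalues; see \eqref{eq:minmax}\\
$\delta_n^p$, $m(n)$ & smallest gap and first index attaining it; see \eqref{eq:gap}\\
$\omega_\phi^p$, $\Psi_\phi$, $\gamma$ & symbol, distribution function of its square root, and gap constant; see \eqref{eq:symbol}--\eqref{eq:gamma}\\
\bottomrule
\end{tabularx}
\end{table}

\begin{abstract}
We consider the isogeometric Galerkin approximation of the Dirichlet Laplacian on $(0,1)$ by maximally smooth $B$-splines of fixed degree $p\geq1$, on a grid of $n$ cells deformed by a strictly convex or concave $\mathcal C^2$ reparametrization. A theorem of Lamsahel, El Akri and Ratnani states that, if the smallest gap between consecutive square roots of the eigenvalues occurs at a bounded index $m(n)$, then its lower limit is at least a positive constant $\gamma$ defined through the spectral symbol. We give a short proof based on the min-max principle, which uses no spectral distribution theorem. It shows that $\gamma=\pi$ in every degree, that the gap converges to $\pi$ at the rate $O(n^{-2})$ when $m(n)$ is bounded, and that convergence still holds when $m(n)=o(n^{2/3})$.
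\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Laplace operator, Isogeometric analysis, Reparametrization, Min-max principle, Uniform gap, Spectral symbol.}

\section{Introduction}

Consider a string governed by $\varphi_{tt}=\varphi_{xx}$ on $(0,1)$, fixed at one end and controlled at the other. By the Hilbert Uniqueness Method \cite{Lions}, bringing it to rest amounts to an observability inequality for the uncontrolled equation. The frequencies $k\pi$ of that equation are a distance $\pi$ apart, so Ingham's theorem \cite{Ingham} gives the inequality in any time $T>2$. To repeat this argument after discretization in space, one needs a separation of the discrete frequencies that is independent of the mesh size.

For the standard schemes on uniform grids, this separation fails at the top of the spectrum \cite{IZ}. Ervedoza, Marica and Zuazua \cite{EMZ} recovered uniform observability by deforming the grid with a concave map. Bianchi and Serra-Capizzano \cite{BS} then studied such grids through the theory of Generalized Locally Toeplitz (GLT) sequences \cite{GS}, and obtained a gap in an averaged sense, in particular for Isogeometric Analysis (IgA).

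Lamsahel, El Akri and Ratnani \cite{LER} addressed the actual gap of the IgA eigenvalues $\lambda_{1,h}\leq\dots\leq\lambda_{N,h}$. Set
\begin{equation}\label{eq:gap}
\delta_n^p=\min_{1\leq k\leq N-1}\left(\sqrt{\lambda_{k+1,h}}-\sqrt{\lambda_{k,h}}\right),\qquad
m(n)=\min\argmin_{1\leq k\leq N-1}\left(\sqrt{\lambda_{k+1,h}}-\sqrt{\lambda_{k,h}}\right).
\end{equation}
Their main result \cite[Theorem 4.1]{LER} states that, for every degree $p\geq1$ and every reparametrization in the class \eqref{eq:class},
\begin{equation}\label{eq:LER}
(m(n))_n\text{ bounded}\quad\Longrightarrow\quad\liminf_{n\to+\infty}\delta_n^p\geq\gamma,
\end{equation}
where $\gamma>0$ is given by \eqref{eq:gamma}. Their proof combines the GLT distribution theorem, the discrete Weyl's law of \cite{Bianchi}, a regularity result from \cite{BS}, separate studies of the symbol for $p=1$ and $p\geq2$, and a weighted approximation of all non-outlier eigenvalues by samples of the symbol. It identifies $\gamma$ for $p=1$ and bounds it for $p\geq2$. The symbol analysis is continued in \cite{LER2}.

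Our starting point is that, under the hypothesis of \eqref{eq:LER}, only finitely many eigenvalues matter. We therefore compare them with the exact eigenvalues $(k\pi)^2$, and none of the steps just listed is needed. The symbol enters only in evaluating $\gamma$, which reduces to computing the area under the graph of the derivative of the reparametrization.

The tools for this comparison are classical. Rayleigh--Ritz error bounds with piecewise polynomials go back to Birkhoff, de Boor, Swartz and Wendroff \cite{BBSW}; see also \cite{SF}, and \cite{MSS} for IgA. Convergence at a fixed index for reparametrized splines is recorded in \cite[Theorem C.1]{Bianchi}. The form of the enclosure in Proposition \ref{prop:enclosure} is that of Liu and Oishi \cite[Theorem 7]{LO}. We claim no novelty for these estimates, but we prove from scratch the ones we need.

The contributions of this note, for $p\geq1$ and reparametrizations in \eqref{eq:class}, are:
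\begin{enumerate}
\item[(1)] an elementary proof of \eqref{eq:LER}, the same for all degrees. It consists of Lemma \ref{lem:approx}, Propositions \ref{prop:enclosure} and \ref{prop:gamma}, and one subtraction;
\item[(2)] a sharper statement from the same proof (Theorem \ref{thm:main}): $\gamma=\pi$, and $\delta_n^p\to\pi$ whenever $m(n)=o(n^{2/3})$, with an explicit error bound.
\end{enumerate}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:eig} estimates the eigenvalues, and Subsection \ref{sec:suff} completes the proof. The next two subsections are complements that the proof does not use: they treat the singular maps of the experiments in \cite{LER}, and recover two other results of that paper. Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

The problem $-u''=\lambda u$, $u(0)=u(1)=0$, has eigenvalues $(k\pi)^2$ and eigenfunctions $\sin(k\pi x)$. We write $E_k$ for the span of the first $k$ eigenfunctions, with $E_0=\{0\}$.

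\subsection{Galerkin B-spline IgA Discretization}

Fix $p\geq1$, and let $n\geq3$ and $h=1/n$. Let $\mathbb S^q$ be the space of $\mathcal C^{q-1}$ functions on $[0,1]$ that are polynomials of degree at most $q$ on each cell $[ih,(i+1)h)$; for $q=0$ these are the step functions. Its $B$-spline basis $(N_j^q)_j$ is a nonnegative partition of unity on $[0,1)$, and each $N_j^q$ is supported in an interval of length at most $(q+1)h$; see \cite{deBoor}. Let $\mathbb S_0^p$ consist of the elements of $\mathbb S^p$ that vanish at $0$ and $1$.

The reparametrizations considered in \cite{LER} form the class
\begin{equation}\label{eq:class}
\mathbf C_{[0,1]}=\left\{\phi\in\mathcal C^2([0,1]):\ \phi(0)=0,\ \phi(1)=1,\ \phi'>0,\ \phi''\text{ has no zero}\right\}.
\end{equation}
Each $\phi$ gives a Galerkin space $V_n=\{s\circ\phi^{-1}:s\in\mathbb S_0^p\}\subset H_0^1(0,1)$ of dimension $N=n+p-2$. The numbers $\lambda_{k,h}$ are the eigenvalues of $L_{\phi,n}^p=(M_{\phi,n}^p)^{-1}K_{\phi,n}^p$, where $M_{\phi,n}^p$ and $K_{\phi,n}^p$ are the matrices of the forms $(u,w)$ and $(u',w')$ on $V_n$. By the Courant--Fischer theorem,
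\begin{equation}\label{eq:minmax}
\lambda_{k,h}=\min_{\substack{W\subset V_n\\ \dim W=k}}\ \max_{w\in W\setminus\{0\}}\frac{\|w'\|^2}{\|w\|^2},\qquad1\leq k\leq N.
\end{equation}

\subsection{The IgA GLT-Symbol}

This subsection serves to define $\gamma$. With $\mathcal N_q$ the cardinal $B$-spline of degree $q$, put
$$
g_q(\theta)=\mathcal N_{2q+1}(q+1)+2\sum_{j=1}^q\mathcal N_{2q+1}(q+1-j)\cos(j\theta).
$$
The trigonometric polynomial $g_q$ is positive and satisfies $g_q(0)=1$. The mass and stiffness symbols of degree $p$ are $g_p(\theta)$ and $(2-2\cos\theta)g_{p-1}(\theta)$. For these standard facts, see \cite{GMPSS}. The quotient $e_p(\theta)=(2-2\cos\theta)g_{p-1}(\theta)/g_p(\theta)$ therefore satisfies
\begin{equation}\label{eq:r}
\sqrt{e_p(\theta)}=\theta\,r(\theta),\qquad r\text{ continuous and positive on }[0,\pi],\quad r(0)=1.
\end{equation}
With $\mu_2$ the planar Lebesgue measure, define
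\begin{equation}\label{eq:symbol}
\omega_\phi^p(x,\theta)=\frac{e_p(\theta)}{\phi'(x)^2},\qquad
\Psi_\phi(y)=\mu_2\left\{(x,\theta)\in[0,1]\times[0,\pi]:\ \sqrt{\omega_\phi^p(x,\theta)}\leq y\right\}.
\end{equation}
The constant in \eqref{eq:LER} is defined in \cite[Proposition 4.2]{LER} by
\begin{equation}\label{eq:gamma}
\gamma=\frac{\pi}{\Psi_\phi'(0)},
\end{equation}
where the derivative is taken from the right.

\section{IgA Eigenvalues Analysis}\label{sec:eig}

In this section we fix $\phi\in\mathbf C_{[0,1]}$ and set
$$
a=\min_{[0,1]}\phi',\qquad\kappa=\frac{2p}{a}\left(\|\phi'\|_\infty^2+\|\phi''\|_\infty\right).
$$
We first approximate a smooth function by applying the simplest $B$-spline quasi-interpolant \cite{deBoor} to its derivative.

\begin{lemma}\label{lem:approx}
For every $u\in\mathcal C^2([0,1])$ with $u(0)=u(1)=0$, there is $w\in V_n$ such that $\|u'-w'\|\leq\kappa h\|u''\|$.
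\end{lemma}

\begin{proof}
Let $v=u\circ\phi$. Pick any point $x_j$ in the support of $N_j^{p-1}$, and put
$$
\sigma=\sum_jv'(x_j)N_j^{p-1},\qquad s(x)=\int_0^x\sigma-x\int_0^1\sigma,\qquad w=s\circ\phi^{-1}.
$$
Then $s\in\mathbb S_0^p$, so $w\in V_n$. The number $\sigma(x)$ is a convex combination of values of $v'$ taken within distance $ph$ of $x$. Extending $v''$ by zero, we get $|v'(x)-\sigma(x)|\leq\int_{x-ph}^{x+ph}|v''|$. Hence $\|v'-\sigma\|\leq2ph\|v''\|$, by Cauchy--Schwarz and Fubini.

Since $\int_0^1v'=0$, the function $v'-s'$ is $v'-\sigma$ minus its mean, so its norm is no larger. Changing variables,
\begin{equation}\label{eq:approx}
\|u'-w'\|=\left(\int_0^1\frac{|v'-s'|^2}{\phi'}\right)^{1/2}\leq\frac{2ph}{\sqrt a}\,\|v''\|.
\end{equation}
Finally, $v''=(\phi')^2\,(u''\circ\phi)+\phi''\,(u'\circ\phi)$. We have $\|f\circ\phi\|\leq\|f\|/\sqrt a$ for every $f$, and $\|u'\|\leq\|u''\|$ because $u'$ vanishes somewhere. Thus the right-hand side of \eqref{eq:approx} is at most $\kappa h\|u''\|$.
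\end{proof}

We now insert the Ritz projection of $E_k$ in \eqref{eq:minmax}, as in \cite{SF,LO}. One integration by parts replaces the duality argument used in \cite{LO}.

\begin{proposition}[Enclosure of the eigenvalues]\label{prop:enclosure}
For $1\leq k\leq N$,
\begin{equation}\label{eq:enclosure}
\frac1{(k\pi)^2}-\kappa^2h^2\leq\frac1{\lambda_{k,h}}\leq\frac1{(k\pi)^2}.
\end{equation}
If moreover $2\pi\kappa k\leq n$, then
\begin{equation}\label{eq:freq}
0\leq\sqrt{\lambda_{k,h}}-k\pi\leq\kappa^2\pi^3k^3h^2.
\end{equation}
\end{proposition}

\begin{proof}
Every $k$-dimensional subspace of $V_n$ contains some $w\neq0$ orthogonal to $E_{k-1}$, and Parseval's identity gives $\|w'\|\geq k\pi\|w\|$. By \eqref{eq:minmax}, $\lambda_{k,h}\geq(k\pi)^2$.

For the other bound we may assume that $\beta=(k\pi)^{-2}-\kappa^2h^2$ is positive. Let $P_n$ be the orthogonal projection of $H_0^1(0,1)$ onto $V_n$ for the inner product $(u',w')$. Take $u\in E_k\setminus\{0\}$ and $w=P_nu$. Since $\|u''\|\leq k\pi\|u'\|$, Pythagoras' theorem and Lemma \ref{lem:approx} give
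$$
\|w'\|^2=\|u'\|^2-\|u'-w'\|^2\geq\beta\|u''\|^2>0.
$$
In particular, $P_nE_k$ has dimension $k$. Furthermore,
$$
\|w'\|^2=(u',w')=-(u'',w)\leq\|u''\|\,\|w\|\leq\beta^{-1/2}\|w'\|\,\|w\|.
$$
So $\|w'\|^2\leq\|w\|^2/\beta$ on $P_nE_k$, and \eqref{eq:minmax} yields $\lambda_{k,h}\leq1/\beta$. This proves \eqref{eq:enclosure}.

With $t=(\pi\kappa kh)^2\leq1/4$, it follows that $k\pi\leq\sqrt{\lambda_{k,h}}\leq k\pi(1-t)^{-1/2}\leq k\pi(1+t)$, which is \eqref{eq:freq}.
\end{proof}

\section{Uniform Gap Condition}\label{sec:gap}

\subsection{Sufficient Condition}\label{sec:suff}

Before turning to the gap, we evaluate the constant \eqref{eq:gamma}.

\begin{proposition}\label{prop:gamma}
For every $p\geq1$ and $\phi\in\mathbf C_{[0,1]}$, we have $\Psi_\phi'(0)=1$, that is, $\gamma=\pi$.
\end{proposition}

\begin{proof}
By \eqref{eq:r}, $\Psi_\phi(0)=0$. For $y>0$, the substitution $\theta=yt$ gives
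$$
\frac{\Psi_\phi(y)}y=\mu_2\left\{(x,t)\in[0,1]\times[0,\pi/y]:\ t\,r(yt)\leq\phi'(x)\right\}.
$$
All these sets lie in the rectangle $[0,1]\times[0,\max\phi'/\min r]$. As $y\to0^+$, their indicators converge, off the graph of $\phi'$, to that of $\{0\leq t\leq\phi'(x)\}$. By dominated convergence, $\Psi_\phi(y)/y\to\int_0^1\phi'=1$.
\end{proof}

The following theorem contains \eqref{eq:LER}. The statement in \cite{LER} also lists the spectral distribution of $n^{-2}L_{\phi,n}^p$ among its assumptions; we do not need it.

\begin{theorem}[Optimal gap]\label{thm:main}
Let $p\geq1$ and $\phi\in\mathbf C_{[0,1]}$. Whenever $2\pi\kappa(m(n)+1)\leq n$,
\begin{equation}\label{eq:main}
\left|\delta_n^p-\pi\right|\leq\kappa^2\pi^3\,\frac{(m(n)+1)^3}{n^2}.
\end{equation}
Consequently, if $(m(n))_n$ is bounded, or more generally if $m(n)=o(n^{2/3})$, then
$$
\lim_{n\to+\infty}\delta_n^p=\pi=\gamma.
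$$
\end{theorem}

\begin{proof}
With $m=m(n)$, we have
\begin{equation}\label{eq:subtract}
\delta_n^p-\pi=\left(\sqrt{\lambda_{m+1,h}}-(m+1)\pi\right)-\left(\sqrt{\lambda_{m,h}}-m\pi\right).
\end{equation}
By \eqref{eq:freq}, both brackets lie in $[0,\kappa^2\pi^3(m+1)^3h^2]$, which proves \eqref{eq:main}. If $m(n)=o(n^{2/3})$, then \eqref{eq:main} applies for large $n$ and its right-hand side tends to zero. Proposition \ref{prop:gamma} identifies the limit with $\gamma$.
\end{proof}

\begin{remark}
Fix $\eta>0$. By Theorem \ref{thm:main}, there is $c>0$ such that, for large $n$, the inequality $\delta_n^p\leq\pi-\eta$ forces $m(n)\geq c\,n^{2/3}$. This quantifies the observation in \cite{LER} that $m(n)$ grows when the optimal gap is lost.
\end{remark}

\subsection{The Case of Singular Reparametrizations}

For $p\geq3$, the numerical examples with bounded $m(n)$ in \cite[Test 8]{LER} use the maps
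$$
\Phi_p=\psi^{1/p},\qquad\psi(x)=\sqrt{(2\tau+1)x+\tau^2}-\tau,\qquad\tau>0.
$$
For $p\geq2$ the derivative of $\Phi_p$ is unbounded near $0$, so $\Phi_p\notin\mathbf C_{[0,1]}$ and \eqref{eq:LER} does not apply. Since $\Phi_p'\geq\psi'(1)/p>0$, these maps are covered by the next result.

\begin{proposition}\label{prop:singular}
Let $p\geq1$, and let $\phi$ be a homeomorphism of $[0,1]$, of class $\mathcal C^2$ on $(0,1)$, with $a=\inf\phi'>0$. If $(m(n))_n$ is bounded, then $\delta_n^p\to\pi$.
\end{proposition}

\begin{proof}
The map $\phi^{-1}$ is Lipschitz, so $V_n\subset H_0^1(0,1)$. If $u\in\mathcal C_c^\infty(0,1)$, then $u\circ\phi\in\mathcal C^2([0,1])$, and \eqref{eq:approx} holds with the same proof. By density, $P_nu\to u$ in $H_0^1(0,1)$ for every $u$ in that space.

Fix $k$. As $E_k$ is finite-dimensional, $\|(u-P_nu)'\|\leq\varepsilon_n\|u''\|$ on $E_k$, with $\varepsilon_n\to0$. The proof of \eqref{eq:enclosure}, with $\varepsilon_n$ in place of $\kappa h$, gives $\lambda_{k,h}\to(k\pi)^2$. Since $m(n)$ takes finitely many values, \eqref{eq:subtract} tends to zero.
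\end{proof}

\subsection{Eigenvalues and Symbol}

The proof of \eqref{eq:LER} in \cite{LER} passes through a weighted estimate, Corollary 4.2 there. For indices with $k/n\to0$, the argument given for that estimate infers the asymptotics of individual eigenvalues from a spectral distribution. This step needs additional information. Indeed, replacing $\lambda_{1,h}$ by $\lambda_{2,h}$ leaves the distribution unchanged and creates no outlier for large $n$, yet it gives $m(n)=1$ and a zero gap. We show that \eqref{eq:freq} supplies that information. We also recover the ordering result \cite[Theorem 3.1]{LER}.

Here, and only here, we use the GLT distribution theorem \cite[Chapter 10]{GS}: for $\phi\in\mathbf C_{[0,1]}$ and every continuous, compactly supported $F$,
\begin{equation}\label{eq:GLT}
\lim_{n\to+\infty}\frac1N\sum_{k=1}^NF(h^2\lambda_{k,h})=\frac1\pi\int_0^1\!\!\int_0^\pi F\big(\omega_\phi^p(x,\theta)\big)\,d\theta\,dx.
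\end{equation}
Write $y_k^\phi=h\sqrt{\lambda_{k,h}}$, and let $R$ be the range of $\sqrt{\omega_\phi^p}$. The non-outlier indices form the set $\mathcal I(p,n)=\{k:y_k^\phi\in R\}$.

As $\phi'$ is injective, the level sets of $\omega_\phi^p$ have measure zero, so $\Psi_\phi$ is continuous. It is strictly increasing on $R$, because $\omega_\phi^p$ is continuous on a rectangle. Thus $\Psi_\phi/\pi$ has a continuous inverse $Q:[0,1]\to R$. This is the rearranged symbol denoted by $\sqrt{\xi_\phi^p}$ in \cite{LER}. By Proposition \ref{prop:gamma}, $Q(x)/x\to\pi$ as $x\to0^+$.

\begin{corollary}
Let $p\geq1$ and $\phi,\phi_1,\phi_2\in\mathbf C_{[0,1]}$.
\begin{enumerate}
\item[1.] Suppose that $\Psi_{\phi_1}>\Psi_{\phi_2}$ on a compact interval $J$. Then, for $n$ large enough, $y_k^{\phi_1}<y_k^{\phi_2}$ for every $k$ such that $y_k^{\phi_1}\in J$.
\item[2.] We have
$$
\lim_{n\to+\infty}\ \max_{k\in\mathcal I(p,n)}\frac nk\left|y_k^\phi-Q\left(\frac k{N+1}\right)\right|=0.
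$$
\end{enumerate}
\end{corollary}

\begin{proof}
Let $G_n(y)=|\{k:y_k^\phi\leq y\}|/N$. By \eqref{eq:GLT}, $G_n\to\Psi_\phi/\pi$ pointwise. P\'olya's theorem states that distribution functions converging to a continuous distribution function converge uniformly; it is used in the same way in the proof of \cite[Theorem 3.1]{Bianchi}. Since $k/N$ lies between the left limit and the value of $G_n$ at $y_k^\phi$, we obtain
\begin{equation}\label{eq:polya}
\max_{1\leq k\leq N}\left|\Psi_\phi(y_k^\phi)-\frac{k\pi}N\right|\longrightarrow0.
\end{equation}

For assertion 1, we compare as in \cite{LER}. By \eqref{eq:polya}, $\Psi_{\phi_2}(y_k^{\phi_2})=\Psi_{\phi_1}(y_k^{\phi_1})+o(1)$ uniformly in $k$. Since $\min_J(\Psi_{\phi_1}-\Psi_{\phi_2})>0$, this exceeds $\Psi_{\phi_2}(y_k^{\phi_1})$ for large $n$ whenever $y_k^{\phi_1}\in J$. The monotonicity of $\Psi_{\phi_2}$ gives the claim.

For assertion 2, fix $0<\varepsilon<\min\{1,1/(2\pi\kappa)\}$. By \eqref{eq:polya} and the uniform continuity of $Q$, the maximum over $k\geq\varepsilon n$ tends to zero. For $k<\varepsilon n$, estimate \eqref{eq:freq} gives $|(n/k)y_k^\phi-\pi|\leq\kappa^2\pi^3\varepsilon^2$, while $k/(N+1)<\varepsilon$. As $n/(N+1)\to1$, the upper limit of the full maximum is at most
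$$
\kappa^2\pi^3\varepsilon^2+\sup_{0<x<\varepsilon}\left|\frac{Q(x)}x-\pi\right|.
$$
Letting $\varepsilon\to0$ ends the proof.
\end{proof}

\section{Conclusions and further comments}\label{sec:concl}

The gap criterion of \cite{LER} follows from the min-max principle and a first-order spline approximation, and its constant is the gap $\pi$ of the continuous problem. The proof of Theorem \ref{thm:main} never uses the sign of $\phi''$, so the theorem holds for every increasing $\mathcal C^2$ diffeomorphism of $[0,1]$. Convexity or concavity can thus matter only in deciding whether the hypothesis on $m(n)$ is satisfied.

As in \cite{LER}, that hypothesis is assumed. Verifying it for a given reparametrization requires control of the individual gaps at high frequencies, which \eqref{eq:enclosure} does not provide.

\end{document}
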